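# ReLU Is the Critical Activation for NTK Training in the Large Depth Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou, Doucet and Rousseau (2019b) showed that the Neural Tangent Kernel (NTK) of a network initialized at the Edge of Chaos degenerates as the depth $L$ grows, at the same rate $\log(L)/L$ for ReLU and Tanh. A trained network, however, depends on its random initial value as well as on its kernel. We ask whether the test predictions of one trained network still reveal which label was attached to which input. For an arbitrary activation function, we prove that this information disappears if and only if the correlation between inputs approaches 1 more slowly than $L^{-2}$. ReLU lies exactly on the boundary: Tanh networks forget the labels, ReLU networks have a non-degenerate limiting signal-to-noise ratio, and for rougher activations this ratio diverges. We derive the limiting law of the trained network with exact constants. To rank two test points better than chance, a Tanh network needs order $\sqrt L$ training samples, while a ReLU network needs a number that does not depend on the depth.

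## 1 Introduction

In the infinite-width limit, training a neural network by gradient flow reduces to training its linearization at initialization (Jacot et al., 2018; Lee et al., 2019). The result is called the NTK regime. It is usually regarded as trivial at large depth, because the kernel that governs it loses its dependence on the data. In this paper, we study the trained network itself, and find that its fate depends sharply on the activation function.

**Neural Tangent Kernel.** At the Edge of Chaos (EOC), the normalized NTK converges to a constant off the diagonal. Hayou et al. (2019b) found the constant $1/4$ for ReLU and $1/3$ for Tanh, with the rate $\log(L)/L$ in both cases. By this measure the two activations behave alike.

**Information propagation.** The correlation $c^L$ between the outputs at two inputs does separate them: $1-c^L$ has order $L^{-2}$ for ReLU and $L^{-1}$ for Tanh (Hayou et al., 2019a). The slower rate is normally read as an advantage of smooth activations.

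**Signal and noise.** For NTK training this reading is reversed. The labels move the test predictions relative to one another by order $1/L$. The initialization adds to each prediction an almost independent fluctuation of size $\sqrt{1-c^L}$, which training does not remove. For ReLU the two have the same order.

**Contributions.** All results concern fully-connected networks at the EOC, with the width sent to infinity first.

- For every activation for which the NTK is defined, the trained network forgets the labels if and only if $L^2(1-c^L)\to\infty$ (Theorem 1).
- Under a mild regularity assumption, the trained network is a constant, plus an explicit signal, plus white noise (Theorem 2). Every activation with finitely many kinks and an otherwise Lipschitz derivative is critical.
- Averaging over the input sphere moves the critical point from ReLU to smooth activations (Theorem 3).
- We quantify the surviving information when the training and test sets grow with the depth, and obtain the sample size threshold with its exact profile (Theorem 4 and Corollary 1).

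| Activation | Signal | Noise | Limiting probability of a correct ranking |
|---|---|---|---|
| Tanh | $L^{-1}$ | $L^{-1/2}$ | $1/2$ |
| ReLU | $L^{-1}$ | $L^{-1}$ | strictly between $1/2$ and $1$ |
| $\max(0,y)^p$, $\frac12<p<1$ | $L^{-1}$ | $L^{-1/(2p-1)}$ | $1$ |

*Table 1: The trained network as $L\to\infty$, on a fixed two-class dataset as in Corollary 1.*

**Related work.** The closest works study the mean and the fluctuations separately. Xiao et al. (2020) found that the data-dependent part of the mean predictor is $O(1/L)$ at the EOC. Geiger et al. (2020) discussed the variance due to initialization, and Seleznova and Kutyniok (2021) approximated it for deep networks. To our knowledge the two orders have not been compared, and the resulting transition has not been observed.

Radhakrishnan et al. (2022) classified the signs of infinite-depth mean predictors. They left open whether every EOC activation gives the majority vote, which Proposition 1 confirms. For the activations $ay+b|y|$, Terjék and González-Sánchez (2025) approximated the NTK by an affine function of $(1-c^L)^{-1/2}$. Their estimate is close to the corresponding case of our Appendix Lemma 2.

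Our tools include the power series of Daniely et al. (2016) and its link with branching processes (Liang and Tran-Bach, 2022). In that language, the decay of $1-c^L$ is due to Slack (1968), and the function $A$ below is a classical ratio limit (Kesten et al., 1966). We reprove what we need of these two results.

## 2 Neural Networks and the NTK Regime

Consider a network of depth $L$ with scalar output $y^L$, given by

$$
y^1(x)=\frac{\sigma_w}{\sqrt d}W^1x+\sigma_bB^1,\qquad y^l(x)=\frac{\sigma_w}{\sqrt{n_{l-1}}}W^l\phi(y^{l-1}(x))+\sigma_bB^l,
$$

with i.i.d. $\mathcal N(0,1)$ parameters. The activation $\phi$ is any locally absolutely continuous function that is not affine. The network is at the EOC: for some $q>0$ and $G\sim\mathcal N(0,1)$,

$$
q=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt qG)^2],\qquad \sigma_w^2\,\mathbb E[\phi'(\sqrt qG)^2]=1. \tag{1}
$$

Let $c^1(x,x')=(\sigma_b^2+\sigma_w^2\,x\cdot x'/d)/q$, where $d\ge2$. The sphere $\mathcal S=\{x:c^1(x,x)=1\}$ consists of the inputs whose variance equals $q$ in every layer. We have training inputs $\mathcal X=(x_i)_{i\le N}$, labels $\mathcal Z=(z_i)_{i\le N}$ with mean $\bar z$, and a set $\mathcal T$ of $M$ test inputs. The following assumption is in force throughout.

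**Assumption 1.** *The $N+M$ inputs lie on $\mathcal S$, and any two of them satisfy $|c^1|\le1-\epsilon$, for a fixed $\epsilon>0$.*

For fixed inputs on $\mathcal S$, it suffices that no two are collinear.

Let $(U,V)$ be centred Gaussian with variances $q$ and correlation $t$. The correlation function is $g(t)=(\sigma_b^2+\sigma_w^2\mathbb E[\phi(U)\phi(V)])/q$. Define $c_1(t)=k_1(t)=t$ and

$$
c_{L+1}=g(c_L),\qquad k_{L+1}=g'(c_L)\,k_L+c_{L+1}. \tag{2}
$$

At infinite width, the initial output $f_0$ is a centred Gaussian process on $\mathcal S$ with covariance $q\,c^L(x,x')$, where $c^L(x,x')=c_L(c^1(x,x'))$. The NTK is $K^L(x,x')=q\,k_L(c^1(x,x'))$ (Jacot et al., 2018; Hayou et al., 2019b, Lemma 1). Training the linearized network to convergence under the quadratic loss gives

$$
f_\infty(x)=f_0(x)+\gamma(x)\big(\mathcal Z-f_0(\mathcal X)\big),\qquad \gamma(x)=K^L(x,\mathcal X)(\hat K^L)^{-1}, \tag{3}
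$$

where $\hat K^L=K^L(\mathcal X,\mathcal X)$. We take (3) as the definition of the trained network. The matrix $\hat K^L$ is invertible for large $L$ in all our settings (Lemma 1).

Even a constant predictor can record $\bar z$. We therefore compare two label vectors $\mathcal Z,\mathcal Z'$ with the same mean, such as two permutations of the same labels. Let $\mathrm{TV}_L$ be the total variation distance between the two resulting laws of $f_\infty(\mathcal T)\in\mathbb R^M$.

We say that the network **forgets the labels** if $\mathrm{TV}_L\to0$ for every fixed choice of $\mathcal X,\mathcal T,\mathcal Z,\mathcal Z'$. In that case no rescaling, thresholding or other processing of the test predictions can tell the two labelings apart.

We write $\Phi$ for the standard Gaussian distribution function and $\mathbf 1$ for a vector of ones. Constants $C$ depend only on $\phi,\sigma_b,\sigma_w,q,\epsilon$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ hold uniformly over the entries, and $\|\cdot\|$ is the Euclidean or operator norm.

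## 3 Asymptotic NTK Regime

### 3.1 Arbitrary activation functions

Set $u_L=1-c_L(0)$. For any two of our inputs, $1-c^L(x,x')\sim u_L$ (Appendix Lemma 2). We measure the roughness of $\phi'$ by

$$
\omega(u)=1-g'(1-u)=\tfrac12\sigma_w^2\,\mathbb E\big[(\phi'(U)-\phi'(V))^2\big], \tag{4}
$$

where $U,V$ have correlation $1-u$. Our first result shows that the sign of the mean predictor does not distinguish between activations.

**Proposition 1 (Majority vote).** *For every activation, fixed data and $x\in\mathcal T$,*

$$
\limsup_{L\to\infty}\frac{K^L(x,x_i)}{K^L(x,x)}\le\frac13 .
$$

*If $\bar z\ne0$, then $\mathbb Ef_\infty(x)$ has the sign of $\bar z$ for all large $L$.*

The law of the trained network does distinguish between them.

**Theorem 1 (Forgetting criterion).** *For every activation, the network forgets the labels if and only if*

$$
L^2u_L\to\infty .
$$

*In particular, it forgets if $\omega(u)=o(\sqrt u)$, and it does not forget if $\liminf_{u\to0}\omega(u)/\sqrt u>0$.*

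The theorem needs no regularity beyond (1). In particular, it does not assume that $K^L/L$ converges.

### 3.2 The limiting law of the trained network

Exact constants require one more assumption.

**Assumption 2.** *There are $\kappa>0$ and $\beta\in(0,1]$ such that $\omega(u)\sim\kappa u^\beta$ as $u\to0$.*

**Proposition 2 (Examples).** *Assumption 2 holds in the following cases.*

1. *If $\phi'$ is Lipschitz, as for Tanh, then $\beta=1$ and $\kappa=\sigma_w^2q\,\mathbb E[\phi''(\sqrt qG)^2]$.*
2. *Suppose $\phi'$ is a Lipschitz function plus a non-empty finite sum of jumps, of sizes $a_j\neq0$ at distinct points $y_j$. Then $\beta=1/2$ and $\kappa=\frac{\sigma_w^2}{\pi\sqrt2}\sum_ja_j^2e^{-y_j^2/(2q)}$. For ReLU, $\kappa=\sqrt2/\pi$.*
3. *If $\phi(y)=\max(0,y)^p$ with $\frac12<p<\frac32$, then (1) has a solution with $q=1$ and $\sigma_b=|1-p|/p$, and $\beta=p-\frac12$.*

Put $\theta=\beta/(1+\beta)$. Under Assumption 2, we have $u_L\sim(\kappa\theta L)^{-1/\beta}$, and the limit

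$$
A(t)=\lim_{L\to\infty}\frac{c_L(t)-c_L(0)}{c_{L+1}(0)-c_L(0)},\qquad |t|<1,
$$

exists (Appendix Lemmas 1 and 2). On $[0,1)$, the function $A$ is strictly increasing and satisfies $A(0)=0$ and $A(g(t))=A(t)+1$. Thus $A(t)$ counts the layers needed to carry correlation $0$ to correlation $t$.

**Theorem 2 (Limiting law).** *Under Assumption 2, let $M$ be fixed, $N=o(L)$ and $|z_i|\le1$. The data and their dimension may depend on $L$. On a suitable probability space, there are independent standard Gaussians $\zeta$ and $(\xi_x)_{x\in\mathcal T}$, and a random variable $C_L$ not depending on $x$, such that for all $x\in\mathcal T$*

$$
f_\infty(x)=C_L+\frac\theta L\big(S(x)+o_{\mathbb P}(N)\big)+\sqrt{qu_L}\,\big(\xi_x+o_{\mathbb P}(1)\big), \tag{5}
$$

*where*

$$
S(x)=\sum_{i=1}^N\Big(z_i-\bar z+\frac{\bar z-\sqrt q\,\zeta}{1+N\theta}\Big)A\big(c^1(x,x_i)\big).
$$

The ratio of the signal scale to the noise scale in (5) is

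$$
\rho_L=\frac{\theta}{L\sqrt{qu_L}}\sim\frac{\theta(\kappa\theta)^{1/(2\beta)}}{\sqrt q}\;L^{\frac1{2\beta}-1}. \tag{6}
$$

For Tanh, $\rho_L\sim\sqrt{\kappa/(8qL)}$. For ReLU, $\rho_L\to\sqrt2/(9\pi\sqrt q)$. In the family $\max(0,y)^p$, the transition occurs exactly at $p=1$.

To leading order, $f_\infty$ is the constant $C_L$, which agrees with the triviality found by Hayou et al. (2019b). The order in which the network ranks its test inputs, however, does not involve $C_L$.

### 3.3 Spectral coefficients of the trained network

White noise can be reduced by averaging, so the spherical harmonic coefficients of $f_\infty$ may behave differently from its values. Let $\nu$ be the uniform probability measure on $\mathcal S$.

**Theorem 3 (Averaged predictions).** *Under Assumption 2, fix $d>1+2\beta$ and the training data. Let $Y$ be bounded and measurable with $\int Y\,d\nu=0$, for instance a spherical harmonic of positive degree. Then, in distribution,*

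$$
L\int f_\infty Y\,d\nu\;\longrightarrow\;\theta\int SY\,d\nu+\sigma_Y\,\xi ,
$$

*where $\xi$ is a standard Gaussian independent of $\zeta$. If $\beta<1$, then $\sigma_Y=0$. If $\beta=1$, then*

$$
\sigma_Y^2=\frac{2q}{\kappa}\iint A(c^1(x,x'))\,Y(x)Y(x')\,d\nu(x)\,d\nu(x').
$$

Two different labelings with the same mean give functions $S$ whose difference is unbounded, since $A(t)\to\infty$ as $t\to1$. Some harmonic of positive degree therefore detects the difference. A Tanh network thus keeps information about its labels, although no fixed finite test set reveals it.

## 4 Sample Size Threshold

We now determine how much data compensates for a given depth. Let $\mathbf A$ be the $M\times N$ matrix with entries $A(c^1(x,x_i))$, $x\in\mathcal T$. Let $P$ be the orthogonal projection of $\mathbb R^M$ onto $\mathbf 1^\perp$.

**Theorem 4 (Surviving information).** *Under Assumption 2, let $N+M=o(L)$, and let $\delta=\mathcal Z-\mathcal Z'$ have mean zero. Then $\mathrm{TV}_L=2\Phi(D_L/2)-1$, where*

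$$
\rho_L\Big(\|P\mathbf A\delta\|+o\big(\sqrt M\|\delta\|_1\big)\Big)\;\le\;D_L\;\le\;C\rho_L\sqrt M\,\|\delta\|_1 .
$$

*The first inequality is an equality if $N^2u_L=o(M)$. In particular, for fixed data with $P\mathbf A\delta\ne0$,*

$$
\lim_{L\to\infty}\mathrm{TV}_L=
\begin{cases}
0,&\beta>1/2,\\[2pt]
2\Phi\Big(\dfrac{\kappa\|P\mathbf A\delta\|}{18\sqrt q}\Big)-1,&\beta=1/2,\\[6pt]
1,&\beta<1/2.
\end{cases}
$$

For Tanh and bounded labels, the test predictions are therefore uninformative whenever $N^2M=o(L)$, for all data satisfying Assumption 1. The next example shows that the order $N\asymp\sqrt L$ is attained.

**Corollary 1 (Ranking two classes).** *Under Assumption 2, take $N/2$ training inputs in each of two classes, with labels $\pm1$ and $N=o(L)$. Take one test input $x_\pm$ in each class. Suppose that $c^1$ equals $t_+$ within a class and $t_-$ across classes, for fixed $0\le t_-<t_+<1$. With $\Delta=A(t_+)-A(t_-)>0$,*

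$$
\mathbb P\big(f_\infty(x_+)>f_\infty(x_-)\big)=\Phi\big(\rho_LN\Delta/\sqrt2\big)+o(1).
$$

*Up to $o(1)$, this probability is*

$$
\Phi\Big(\frac{N\Delta}{4}\sqrt{\frac{\kappa}{qL}}\Big)\ \text{ for Tanh},\qquad \Phi\Big(\frac{N\Delta}{9\pi\sqrt q}\Big)\ \text{ for ReLU}.
$$

For example, take ReLU with $q=1$, $t_-=0$ and $t_+=g(0)=1/\pi$, so that $\Delta=1$. With 60 training points, the probability of a correct ranking tends to $\Phi(20/(3\pi))\approx0.98$ as $L\to\infty$. For Tanh it tends to $1/2$ for every fixed $N$.

## 5 Conclusion and Limitations

At the EOC, the convergence rate of the NTK does not determine whether the trained network forgets its labels. This is decided by comparing $1-c^L$ with $L^{-2}$, and a faster collapse of the correlations helps.

The results concern the linearized model (3), with normalized and separated inputs. They do not cover finite widths, convolutional or residual layers, or the Tanh endpoint $\sigma_b=0$, where $q=0$. For activations with unbounded derivative, we do not claim that nonlinear training follows its linearization. Finally, the noise belongs to a single network with standard initialization. Averaging $n$ independent networks multiplies $D_L$ by $\sqrt n$, and subtracting $f_0$ from the model before training removes the noise.

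## 6 Proof techniques

**Proposition 1, Theorems 2 and 4.** Both the NTK matrix and the covariance of $f_0$ consist of a multiple of $\mathbf 1\mathbf 1^T$, a multiple of the identity, and a small remainder. The signal comes from the remainder of the NTK. The noise comes from the identity part of the covariance.

**Theorem 1.** Sufficiency follows from a universal $O(1/L)$ bound on the signal. For the converse, we have no matching lower bound at each depth. Instead, we bound the signal below by the increments of $k_L(0)$ and sum them over a range of depths in which $k_L(0)$ doubles.

**Theorem 3.** The remainders have a bound that is uniform in depth and integrable across the diagonal. This allows dominated convergence.

## 7 Proofs

Write $b_L=k_L(0)$ and $\psi(u)=g(1-u)-1+u$. Under Assumption 2, write $\lambda=\theta/(1+\theta)$. The Facts and Appendix Lemmas used below are proved in the appendix.

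### 7.1 The Gaussian law of the test predictions

Abbreviate $b=b_L$ and $u=u_L$, and set

$$
r=L-b,\qquad\tau=\frac r{r+Nb},\qquad Q=I-\frac{1-\tau}N\mathbf 1\mathbf 1^T,\qquad F_x=\big(k_L(c^1(x,x_i))-b\big)_{i\le N}.
$$

By Appendix Lemma 2, for large $L$ we have $L/2\le r\le L$, and $F_x=O(1)$ for $x\in\mathcal T$. Since $r+Nb\le NL$, we also have $\tau\ge1/(2N)$.

**Lemma 1.** *Let $N=o(L)$. For large $L$, the matrix $\hat K^L$ is invertible, and there is $w\in\mathbb R^N$ such that for all $x\in\mathcal T$*

$$
\gamma(x)^T=w+\frac1r\big(QF_x+O(N/L)\big)=\frac{1-\tau}N\mathbf 1+O(1/L), \tag{7}
$$

$$
1-\gamma(x)\mathbf 1=\tau\big(1+O(N/L)\big). \tag{8}
$$

*Proof.* Since $k_L(1)=L$, we can write $\hat K^L/q=K_0+K_1$, where $K_0=rI+b\mathbf 1\mathbf 1^T$ and $K_1=O(1)$. We have $K_0^{-1}=Q/r$. In the maximum row sum norm, $\|Q\|_\infty\le2$ and $\|K_1\|_\infty\le CN$. A Neumann series gives

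$$
(K_0+K_1)^{-1}=(I+\mathcal E)\,Q/r,\qquad\|\mathcal E\|_\infty=O(N/L). \tag{9}
$$

As $Q\mathbf 1=\tau\mathbf 1$, the vector $h=(K_0+K_1)^{-1}\mathbf 1$ equals $\frac\tau r(\mathbf 1+O(N/L))$. Now

$$
\gamma(x)^T=bh+(K_0+K_1)^{-1}F_x,
$$

and $b\tau/r=(1-\tau)/N$. This gives (7) with $w=bh$.

By symmetry of the inverse, $\gamma(x)\mathbf 1=b\mathbf 1^Th+F_x^Th$. The first row of $(K_0+K_1)h=\mathbf 1$ then gives

$$
1-\gamma(x)\mathbf 1=rh_1+(K_1h)_1-F_x^Th,
$$

which proves (8). ∎

Let $\Gamma$ be the $M\times N$ matrix with rows $\gamma(x)$, and let $e=\mathbf 1-\Gamma\mathbf 1$.

**Lemma 2.** *Suppose that the data are fixed, or that Assumption 2 holds and $N+M=o(L)$. For large $L$, on the $N+M$ inputs we may represent*

$$
f_0=\sqrt{q(1-u)}\,\zeta\mathbf 1+\sqrt{qu}\,(I+R)^{1/2}\xi,\qquad\|R\|\to0, \tag{10}
$$

*where $(\zeta,\xi)$ is a standard Gaussian vector. Moreover, $\mathrm{TV}_L=2\Phi(D_L/2)-1$, where, with $\mu=\Gamma(\mathcal Z-\mathcal Z')$,*

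$$
D_L^2=\frac{1+o(1)}{qu}\,\mu^T\Sigma_0^{-1}\mu,\qquad\Sigma_0=I+\Gamma\Gamma^T+\frac{1-u}u\,ee^T. \tag{11}
$$

*Proof.* The covariance of $f_0$ is $q(1-u)\mathbf 1\mathbf 1^T+qu(I+R)$, where $R$ has zero diagonal. By Appendix Lemma 2 and Fact 2, its entries are bounded by $C\psi(u)/u\le C\omega(u)$. Thus $\|R\|\le C(N+M)\omega(u)$. This tends to zero in both cases, since $\omega(u_L)\to0$ always, and $\omega(u_L)\sim1/(\theta L)$ under Assumption 2. This proves (10).

List the test inputs first and put $\Lambda=[\,I,\,-\Gamma\,]$. By (3), $f_\infty(\mathcal T)=\Gamma\mathcal Z+\Lambda f_0$. Its covariance is

$$
\Sigma=q(1-u)\,ee^T+qu\,\Lambda(I+R)\Lambda^T .
$$

This matrix does not depend on the labels, and lies between $(1\pm\|R\|)\,qu\,\Sigma_0$ in the positive semidefinite order. Two Gaussians with common covariance $\Sigma$ and mean difference $\mu$ have total variation distance $2\Phi(\frac12\sqrt{\mu^T\Sigma^{-1}\mu})-1$. ∎

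If $\delta=\mathcal Z-\mathcal Z'$ has mean zero, then (7) and $\Sigma_0\succeq I$ give

$$
\|\mu\|\le\frac{C\sqrt M\|\delta\|_1}L,\qquad D_L\le\frac{C\sqrt M\|\delta\|_1}{L\sqrt{u_L}}. \tag{12}
$$

### 7.2 Proof of Proposition 1: majority vote

The first claim follows from Appendix Lemma 2. By (7), $\mathbb Ef_\infty(x)=(1-\tau)\bar z+O(1/L)$ for fixed data. The first term dominates, because $L(1-\tau)=LNb/(r+Nb)\ge b_L\to\infty$. ∎

### 7.3 Proof of Theorem 1: the forgetting criterion

If $L^2u_L\to\infty$, then $D_L\to0$ by (12), so the network forgets. Conversely, suppose that it forgets. Let $s_L=b_{L+1}-b_L$. By Fact 3, $s_L=k_L(g(0))-k_L(0)$.

*Step 1: $s_L=o(L\sqrt{u_L})$.* On a great circle of $\mathcal S$, place two training inputs at angles $\pm\alpha$ and two test inputs at angles $\pm2\alpha$. Let $t_j$ be the value of $c^1$ at angular distance $j\alpha$. Fix $\alpha>0$ so small that $g(0)\le t_4<t_3<t_2<t_1<1$.

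By symmetry, $\Gamma$ is symmetric with eigenvectors $\mathbf 1$ and $n=(1,-1)^T$. The eigenvalue for $n$ is

$$
m_L=\frac{k_L(t_1)-k_L(t_3)}{L-k_L(t_2)}\ \ge\ \frac{t_1-t_3}{g(0)}\cdot\frac{s_L}L .
$$

The inequality compares the slopes of the convex function $k_L$ on $[0,g(0)]$ and on $[t_3,t_1]$. Also, $m_L\to0$ by (7).

The vector $e$ is parallel to $\mathbf 1$, so $\Sigma_0n=(1+m_L^2)n$. For $\mathcal Z=n$ and $\mathcal Z'=-n$, formula (11) gives $D_L^2\sim8m_L^2/(qu_L)$. Since $D_L\to0$, the claim follows.

*Step 2: doubling.* Fix $\eta>0$. By Step 1 and Appendix Lemmas 1 and 2, for all large $l$,

$$
s_l\le\eta\,l\sqrt{u_l},\qquad b_l\,\omega(u_l)\ge\tfrac12,\qquad1\le b_l\le l .
$$

Take $L$ large, and let $L'$ be the first index with $b_{L'}\ge2b_L$. It exists because $b_l$ increases to infinity. For $L\le l<L'$, we have $\omega(u_l)\ge1/(4b_L)$. Fact 2 then gives

$$
u_{l+1}=u_l-\psi(u_l)\le u_l\Big(1-\frac1{8b_L}\Big),\qquad\text{so}\qquad\sqrt{u_l}\le\sqrt{u_L}\Big(1-\frac1{16b_L}\Big)^{l-L}.
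$$

Consequently,

$$
b_L\le\sum_{l=L}^{L'-1}s_l\le\eta\sqrt{u_L}\sum_{i\ge0}(L+i)\Big(1-\frac1{16b_L}\Big)^i\le\eta\sqrt{u_L}\,\big(16Lb_L+256b_L^2\big).
$$

Since $b_L\le L$, we obtain $L\sqrt{u_L}\ge1/(272\eta)$ for all large $L$. As $\eta$ is arbitrary, $L^2u_L\to\infty$.

*The two special cases.* We have

$$
u_{L+1}^{-1/2}-u_L^{-1/2}\sim\tfrac12\psi(u_L)\,u_L^{-3/2}.
$$

By Fact 2, the right side lies between $\frac14$ and $\frac12$ times $\omega(u_L)/\sqrt{u_L}$. Summing gives $u_L^{-1/2}=o(L)$ in the first case, and $\liminf u_L^{-1/2}/L>0$ in the second. ∎

### 7.4 Proofs of Theorem 2 and Corollary 1: the limiting law

Let $\mathbf A_x=(A(c^1(x,x_i)))_{i\le N}$. Appendix Lemma 2 gives $r\sim(1-\lambda)L$ and $F_x=\lambda\mathbf A_x+o(1)$. Since $\lambda/(1-\lambda)=\theta$, we get from (7) and the definition of $\tau$ that

$$
\gamma(x)^T=w+\frac\theta L\big(Q\mathbf A_x+o(1)\big),\qquad\tau=\frac1{1+N\theta}+o(1). \tag{13}
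$$

Use the representation (10), and put

$$
C_L=\sqrt{q(1-u)}\,\zeta+w^T(\mathcal Z-f_0(\mathcal X)).
$$

Since $\|(I+R)^{1/2}-I\|\to0$, we have $f_0(x)=\sqrt{q(1-u)}\,\zeta+\sqrt{qu}\,(\xi_x+o_{\mathbb P}(1))$. Taking expectations of the norms shows that

$$
\|\mathcal Z-f_0(\mathcal X)\|_1=O_{\mathbb P}(N),\qquad\|f_0(\mathcal X)-\sqrt q\,\zeta\mathbf 1\|_1=o_{\mathbb P}(N).
$$

Finally,

$$
Q(\mathcal Z-\sqrt q\,\zeta\mathbf 1)=\mathcal Z-\bar z\mathbf 1+\tau(\bar z-\sqrt q\,\zeta)\mathbf 1 .
$$

Substituting these relations and (13) into (3) proves (5).

In Corollary 1, the terms of $S$ containing $\zeta$ agree at $x_+$ and $x_-$, so $S(x_+)-S(x_-)=N\Delta$. Hence

$$
\frac{f_\infty(x_+)-f_\infty(x_-)}{\sqrt{2qu_L}}=\frac{\rho_LN\Delta}{\sqrt2}\big(1+o_{\mathbb P}(1)\big)+\frac{\xi_{x_+}-\xi_{x_-}}{\sqrt2}+o_{\mathbb P}(1).
$$

The claimed formula holds along every subsequence on which $\rho_LN$ converges in $[0,\infty]$, and therefore along the whole sequence. The two special cases follow from (6) and Proposition 2. ∎

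### 7.5 Proof of Theorem 3: averaged predictions

Since $u_j\le Cj^{-1/\beta}$, the bound $J$ of Appendix Lemma 2 satisfies $J(t)\le C(1-|t|)^{-\beta}$. If $x,x'\in\mathcal S$ form an angle $\alpha$, then

$$
1-|c^1(x,x')|\ge\tfrac12(1-\sigma_b^2/q)\sin^2\alpha,
$$

and $\sigma_b^2<q$ by (1). Under $\nu$, this angle has density proportional to $\sin^{d-2}\alpha$. Thus $J(c^1(x,\cdot))$ is integrable when $d>1+2\beta$, with an integral that does not depend on $x$. We may therefore pass to the limits of Appendix Lemma 2 under the integrals below.

The covariance of $f_0$ is continuous, so $\int f_0Y\,d\nu$ exists in mean square. Since $\int Y\,d\nu=0$,

$$
L\int f_\infty Y\,d\nu=L\int f_0Y\,d\nu+\Big(\int F_xY(x)\,d\nu(x)\Big)^TL(K_0+K_1)^{-1}\big(\mathcal Z-f_0(\mathcal X)\big).
$$

In the second term, the integral tends to $\lambda\int\mathbf A_xY(x)\,d\nu(x)$. Moreover, $L(K_0+K_1)^{-1}=Q/(1-\lambda)+o(1)$ by (9), and $f_0(\mathcal X)\to\sqrt q\,\zeta\mathbf 1$ in distribution. This term therefore converges to $\theta\int SY\,d\nu$.

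The first term is a centred Gaussian with variance

$$
qL^2\psi(u_L)\Big(\iint A(c^1(x,x'))\,Y(x)Y(x')\,d\nu(x)\,d\nu(x')+o(1)\Big).
$$

We have $\psi(u_L)\sim\frac\kappa{1+\beta}(\kappa\theta L)^{-1-1/\beta}$. Hence $L^2\psi(u_L)$ tends to $2/\kappa$ if $\beta=1$, and to $0$ otherwise.

The first term is also jointly Gaussian with $f_0(\mathcal X)$, and its covariance with each $f_0(x_i)$ is $O(L\psi(u_L))\to0$. This gives joint convergence and independence in the limit. ∎

### 7.6 Proof of Theorem 4: surviving information

The upper bound is (12). Let $P_e$ be the orthogonal projection onto $e^\perp$, and put $y=P_e\mu$. By (8), $e/\tau=\mathbf 1+O(N/L)$, so $\|P_e-P\|\to0$. Since $Q\delta=\delta$, equations (12) and (13) give

$$
\|y\|=\frac\theta L\Big(\|P\mathbf A\delta\|+o\big(\sqrt M\|\delta\|_1\big)\Big). \tag{14}
$$

As $y\perp e$, we have $|\mathbf 1^Ty|\le C\sqrt M(N/L)\|y\|$. By (7),

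$$
\|\Gamma^Ty\|\le\frac{|\mathbf 1^Ty|}{\sqrt N}+\frac{C\sqrt{NM}}L\|y\|=o(\|y\|).
$$

Thus $y^T\Sigma_0y=(1+o(1))\|y\|^2$, while $y^T\mu=\|y\|^2$. The Cauchy–Schwarz inequality gives $\mu^T\Sigma_0^{-1}\mu\ge(1-o(1))\|y\|^2$. With (11) and (14), this proves the lower bound.

In the other direction, $\Sigma_0\succeq I+\frac{1-u}uee^T$ implies

$$
\mu^T\Sigma_0^{-1}\mu\le\|y\|^2+\frac{\|\mu\|^2}{1+\frac{1-u}u\|e\|^2}.
$$

For large $L$ we have $\|e\|^2\ge M/(5N^2)$. If $N^2u_L=o(M)$, the last term is $o(\|\mu\|^2)$, and (12) gives the asserted equality. The three limits follow from (6), since $\rho_L\to\kappa/(9\sqrt q)$ when $\beta=1/2$. ∎

## Appendix

### A Some facts on the correlation function

**Fact 1.** *The function $g$ is a power series with non-negative coefficients, and $g'(t)=\sigma_w^2\mathbb E[\phi'(U)\phi'(V)]$. Moreover, $g(1)=g'(1)=1$, $g''>0$ on $(0,1)$, and $t<g(t)<1$ on $[0,1)$.*

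The first sentence follows from the Hermite expansion of $\phi(\sqrt q\,\cdot)$ (Daniely et al., 2016). The rest follows from (1), since a non-affine $\phi$ has a non-zero Hermite coefficient of degree at least two. By (2), $c_L$ and $k_L$ also have non-negative coefficients, and $k_L(1)=L$.

**Fact 2.** *On $(0,1]$, we have $\psi'=\omega$ and*

$$
\tfrac12u\,\omega(u)\le\psi(u)\le u\,\omega(u),\qquad\omega(u)^2\ge2\psi(u)\,\omega'(u).
$$

*The function $\psi(u)/u^2$ is non-increasing.*

Indeed, $\omega$ is increasing and concave, with $\omega(0)=\psi(0)=0$. This gives the first two inequalities, and hence the last claim. Also, $\omega(u)^2=2\int_0^u\omega\omega'\ge2\omega'(u)\psi(u)$.

**Fact 3.** *We have $k_{L+1}(t)=k_L(g(t))+t\,c_{L+1}'(t)$. In particular, $b_{L+1}=k_L(g(0))$ and $0\le b_{L+1}-b_L\le1$.*

For $L=1$, both sides of the identity equal $g(t)+tg'(t)$. The induction step multiplies by $g'(c_{L+1}(t))$ and adds $c_{L+2}(t)$. The lower bound on $b_{L+1}-b_L$ holds because $k_L$ is increasing on $[0,1]$, and the upper bound follows from (2).

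### B Technical lemmas

**Appendix Lemma 1.** *Fix $t\in[0,1)$ and let $v_L=1-c_L(t)$. Then $v_L\downarrow0$ and $c_L'(t)\to0$. The ratios $v_{L+1}/v_L$ and $\psi(v_{L+1})/\psi(v_L)$ tend to 1. All limit points of $\omega(v_L)k_L(t)$ lie in $[\frac23,1]$.*

*Under Assumption 2, $\omega(v_L)k_L(t)\to1-\lambda$ and $v_L\sim(\kappa\theta L)^{-1/\beta}$.*

*Proof.* The positive sequence $v_{L+1}=v_L-\psi(v_L)$ decreases to $0$, the only zero of $\psi$ in $[0,1]$. By Fact 2, $v_{L+1}/v_L\to1$ and

$$
(v_{L+1}/v_L)^2\le\psi(v_{L+1})/\psi(v_L)\le1 .
$$

For $L\ge2$, put $\Pi_L=\prod_{l=2}^{L-1}(1-\omega(v_l))>0$. Since $1-\omega(v_l)\le v_{l+1}/v_l$, we have $\Pi_L\le v_L/v_2\to0$. Hence $c_L'(t)=g'(t)\Pi_L\to0$.

Let $\Omega_L=1/\omega(v_L)$. By Fact 2,

$$
0\le\Omega_{L+1}-\Omega_L=\int_{v_{L+1}}^{v_L}\frac{\omega'}{\omega^2}\le\frac{\psi(v_L)}{2\psi(v_{L+1})}\to\frac12. \tag{15}
$$

By (2) and the definition of $\Pi_L$,

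$$
\frac{k_{L+1}(t)}{\Pi_{L+1}}-\frac{k_L(t)}{\Pi_L}=\frac{1-v_{L+1}}{\Pi_{L+1}},\qquad\frac{\Omega_{L+1}}{\Pi_{L+1}}-\frac{\Omega_L}{\Pi_L}=\frac{1+\Omega_{L+1}-\Omega_L}{\Pi_{L+1}}.
$$

The sequence $\Omega_L/\Pi_L$ increases to infinity. By the Stolz–Cesàro theorem, the lower and upper limits of $k_L(t)/\Omega_L$ lie between those of $1/(1+\Omega_{L+1}-\Omega_L)$. By (15), they lie in $[\frac23,1]$.

Under Assumption 2, $\psi(u)\sim\kappa u^{1+\beta}/(1+\beta)$. Since $\omega'$ is monotone, the monotone density theorem gives $\omega'(u)\sim\kappa\beta u^{\beta-1}$. The integral in (15) then tends to $\theta$, so $k_L(t)/\Omega_L\to1/(1+\theta)=1-\lambda$. Finally,

$$
v_{L+1}^{-\beta}-v_L^{-\beta}\sim\beta v_L^{-1-\beta}\psi(v_L)\to\kappa\theta,
$$

and summing gives the asymptotics of $v_L$. ∎

**Appendix Lemma 2.** *For every activation, $b_L\to\infty$ and $\limsup b_L/L\le\frac13$. For complex $t$ with $|t|<1$, let $J(t)=\min\{j\ge0:c_{j+1}(0)\ge|t|\}$. Then, for all $L$,*

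$$
|k_L(t)-b_L|\le J(t),\qquad|c_L(t)-c_L(0)|\le J(t)\,\psi(u_L).
$$

*Under Assumption 2, $b_L/L\to\lambda$ and, locally uniformly on the unit disc,*

$$
k_L-b_L\to\lambda A,\qquad\frac{c_L-c_L(0)}{\psi(u_L)}\to A .
$$

*The function $A$ has non-negative Taylor coefficients, $A(0)=0$, and $A(g(t))=A(t)+1$ on $[0,1)$.*

*Proof.* For $t\in[0,1)$, equation (2) reads

$$
k_{L+1}(t)-k_L(t)=1-v_{L+1}-\omega(v_L)k_L(t). \tag{16}
$$

By Appendix Lemma 1, this has upper limit at most $\frac13$, and it tends to $\lambda$ under Assumption 2. The same lemma gives $b_L\ge1/(2\omega(u_L))$ for large $L$. These statements prove the claims about $b_L$.

Write $J=J(t)$. Non-negativity of the coefficients and Fact 3 give

$$
|k_L(t)-b_L|\le k_L(c_{J+1}(0))-b_L\le b_{L+J}-b_L\le J .
$$

Similarly, $|c_L(t)-c_L(0)|\le u_L-u_{L+J}\le J\psi(u_L)$.

Now suppose that Assumption 2 holds. By Montel's theorem, the functions $k_L-b_L$ form a normal family. Let $H$ be a subsequential limit. It is convex on $[0,1)$, with $H(0)=0$. Fact 3, equation (16) and $c_L'(t)\to0$ give

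$$
H(g(t))=H(t)+\lambda\qquad\text{for }t\in[0,1).
$$

We identify $H$ by the classical convexity argument for Abel's equation (see Kuczma, 1968). For $0<t\le g(0)$ and $L\ge2$, we have

$$
c_{L-1}(0)<c_L(0)<c_L(t)\le c_{L+1}(0),\qquad H(c_L(t))-H(c_L(0))=H(t).
$$

Comparing the slopes of $H$ between these points yields

$$
\frac\lambda{\psi(u_{L-1})}\le\frac{H(t)}{c_L(t)-c_L(0)}\le\frac\lambda{\psi(u_L)}.
$$

The outer terms are asymptotically equivalent. Hence $(c_L(t)-c_L(0))/\psi(u_L)\to H(t)/\lambda$ on $(0,g(0)]$, along the full sequence. By Vitali's theorem, these ratios converge locally uniformly on the disc to an analytic function $A$, and $H=\lambda A$. Every subsequential limit is thus the same, and the stated properties of $A$ are inherited from $H$. ∎

### C Proof of Proposition 2

*Case 1.* Applying the Hermite differentiation formula of Fact 1 once more gives $g''(1)=\sigma_w^2q\,\mathbb E[\phi''(\sqrt qG)^2]\in(0,\infty)$. Therefore $\omega(u)/u\to g''(1)$.

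*Case 2.* In (4), the variables $(U+V)/2$ and $U-V\sim\mathcal N(0,2qu)$ are independent. The probability that $y_j$ lies between $U$ and $V$ is therefore asymptotic to

$$
\frac{e^{-y_j^2/(2q)}}{\sqrt{2\pi q}}\;\mathbb E|U-V|=\frac{\sqrt{2u}}\pi\,e^{-y_j^2/(2q)}.
$$

The probability that two different $y_j$ lie between them is exponentially small in $1/u$. The Lipschitz part of $\phi'$ contributes $O(u^{1/2})$ to the $L^2$ norm of $\phi'(U)-\phi'(V)$. This is negligible against the contribution of the jumps, which has order $u^{1/4}$. Substituting into (4) gives $\kappa$. For ReLU, $\sigma_w^2=2$.

*Case 3.* Choose $\sigma_w^{-2}=p^2\,\mathbb E[G^{2p-2};G>0]$. Integration by parts gives $\sigma_w^2\,\mathbb E[G^{2p};G>0]=(2p-1)/p^2$. Thus (1) holds with $q=1$ and $\sigma_b=|1-p|/p$.

Let $\cos\alpha=1-u$, so that $\alpha\sim\sqrt{2u}$. Let $h(\vartheta)=(\cos\vartheta)^{p-1}$ where the cosine is positive, and $h(\vartheta)=0$ elsewhere. In polar coordinates, (4) is a positive constant times

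$$
\int_0^{2\pi}\big(h(\vartheta)-h(\vartheta-\alpha)\big)^2d\vartheta .
$$

At distance $s$ from the zeros of the cosine, $|h|\le Cs^{p-1}$ and $|h'|\le Cs^{p-2}$. On the half-circle centred at each zero $\vartheta_0$, substitute $\vartheta=\vartheta_0+\alpha y$. After division by $\alpha^{2p-2}$, the integrand is bounded by $C(|y|^{2p-2}+|y-1|^{2p-2})$ for $|y|\le2$, and by $C|y|^{2p-4}$ otherwise. These bounds are integrable for $\frac12<p<\frac32$. By dominated convergence, the integral is asymptotic to

$$
2\alpha^{2p-1}\int_{\mathbb R}\Big(y^{p-1}1_{\{y>0\}}-(y-1)^{p-1}1_{\{y>1\}}\Big)^2dy .
$$

The last integral is finite and positive, so $\beta=p-\frac12$. ∎
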